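# Sharp limits of derandomization via majority vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Gasparin and Ramdas derandomize HulC and the median of means by voting over random splits, at the cost of doubling the error bound. We determine how far these two guarantees can be improved for iid data and equal buckets.

For HulC with $B$ buckets of at least two points and a median-unbiased, possibly randomized estimator, put $\alpha=2^{1-B}$. As $B\to\infty$, the worst-case miscoverage of the vote over all splits is $\alpha+\alpha^{3.543\ldots+o(1)}$. The factor two therefore disappears, although level $\alpha$ is never attained. In the same limit, the worst case is asymptotic to $9\alpha/16$ for a vote over three splits, and to $2\alpha$ for the exchangeable and randomized votes. No set inside the convex hull of the intervals can guarantee $\alpha/2$.

For the median of $K$ medians of means, assume finite variance and work in the moderate deviation range where one run has sub-Gaussian constant $\sqrt\pi$. We show that the exact constant is $\sqrt{2+(\pi-2)/\lceil K/2\rceil}$, and that no data-independent choice of splits improves it.

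**Contents.** 1. Introduction · 2. Derandomizing HulC · 3. Derandomizing the median of means · 4. Summary · A. Proofs of the results

## 1 Introduction

Many statistical procedures begin by splitting the data at random, so two analysts with the same data may report different answers. A simple remedy is to repeat the procedure and let the runs vote. This paper asks what that remedy costs.

Formally, let $\mathcal C_1,\dots,\mathcal C_K$ be confidence sets that each miss a target $\theta$ with probability at most $\alpha$. Their majority vote is
$$
\mathcal C^M=\Big\{s:\ \frac1K\sum_{k=1}^K \mathbf 1\{s\in\mathcal C_k\}>\frac12\Big\}.
$$
By Markov's inequality, it misses $\theta$ with probability at most $2\alpha$. Gasparin and Ramdas (2024), henceforth GR, use this to derandomize the HulC interval and the median of means (MoM).

The factor two is sharp for arbitrary dependent sets. Repeated runs of HulC or MoM are more constrained, since they apply one estimator to reshuffled buckets of one iid sample. We find the asymptotic error of the vote in both cases, with matching upper and lower bounds.

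Section 2 treats HulC. Each of its two tails can double under voting, but the two cannot double together. Section 3 treats MoM, where voting improves the exponent of the error probability by an explicit amount. The longer proofs are in Appendix A.

## 2 Derandomizing HulC

HulC is due to Kuchibhotla, Balakrishnan and Wasserman (2024), and was generalized by Paul and Kuchibhotla (2024). It uses a single split and needs only a bound on the median bias of an estimator.

Voting over sets appears in Cherubin (2019) and Solari and Djordjilović (2022), and is dual to a p-value rule of Rüger (1978). Guo and Shah (2025) calibrate repeated splits by subsampling, under assumptions on limiting distributions. Under a median bias assumption alone, the best guarantee we know for derandomized HulC is that of GR: $2\alpha$, or $2\alpha K/(K+1)$ for odd $K$.

### 2.1 The procedure

Let $X=(X_1,\dots,X_n)$ be iid from a law $P$ on any measurable space, with $n=Bm$ and $B\ge2$. A *run* permutes the data uniformly at random and cuts them into buckets $I_1,\dots,I_B$ of size $m$. It applies a real estimator $\hat\theta$ to each bucket and returns $[\min_b\hat\theta_b,\max_b\hat\theta_b]$. The estimator may use auxiliary randomness, drawn afresh for each bucket. Runs are independent given $X$.

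We call $(P,\theta,\hat\theta)$ an *experiment*. Its median bias is at most $\Delta$ if
$$
\mathbb P(\hat\theta>\theta)\le q,\qquad \mathbb P(\hat\theta<\theta)\le q,\qquad q:=\tfrac12+\Delta .
$$
A run then misses with probability at most $\alpha:=q^B+(1-q)^B$. For $\Delta=0$, this is $\alpha=2^{1-B}$.

Let $f_+(x_1,\dots,x_m)$ be the probability that $\hat\theta>\theta$ when a bucket holds these points in uniformly random order. Define $f_-$ in the same way for $\hat\theta<\theta$. Given $X$, a run lies above or below $\theta$ with probabilities
$$
G_\pm:=\mathbb E\Big[\prod_{b=1}^B f_\pm(X_{I_b})\ \Big|\ X\Big].
$$
Writing $G=G_++G_-$, we have $\mathbb EG_\pm\le q^B$ and $\mathbb EG\le\alpha$. The vote over all splits is
$$
\mathcal C^\infty:=\{s:\ \mathbb P(s\in\mathcal C_1\mid X)>1/2\}.
$$
It misses $\theta$ exactly when $G\ge1/2$.

### 2.2 A hard location model

All our lower bounds for HulC come from one example. Let the $X_i$ be uniform on $[\theta,\theta+1]$. For $r\in(q,1]$, set $c=1-(q/r)^{1/m}$ and
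$$
\hat\theta=\begin{cases}\min_i X_i-c&\text{with probability } r,\\ \min_i X_i-2&\text{otherwise,}\end{cases}\tag{1}
$$
where the minimum is over the bucket. Then $\mathbb P(\hat\theta>\theta)=q$ and $\mathbb P(\hat\theta<\theta)=1-q$.

Let $A_+$ be the event that all $n$ points exceed $\theta+c$, and $A_-$ the event that all lie below it. Then
$$
\mathbb P(A_+)=(q/r)^B,\quad G_+=r^B\text{ on }A_+;\qquad \mathbb P(A_-)=c^n,\quad G_-=1\text{ on }A_-.\tag{2}
$$

**Proposition 2.1.** *Let $\Delta=0$, $B\ge2$ and $m\ge1$.*

*(a) In some experiment, every merged set contained in the convex hull of the runs has miscoverage greater than $\alpha/2$.*

*(b) In some experiment, $\mathbb P(\theta\notin\mathcal C^\infty)\ge\alpha+\big(1-2^{-(1-1/B)/m}\big)^{n}$.*

*Proof.* For (a), take $r=1$. All runs lie above $\theta$ on $A_+$, which has probability $\alpha/2$, and all lie below it on $A_-$. For (b), take $r=2^{-1/B}$. Then $\mathbb P(A_+)=\alpha$, and $G\ge1/2$ on both $A_+$ and $A_-$. ∎

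### 2.3 The two tails compete

In part (b), voting doubles the upper tail from $\alpha/2$ to $\alpha$. To reach $2\alpha$, an experiment would have to double the lower tail too.

Here is why that should be impossible when $m=2$. Colour a pair of points red if the estimator overshoots on it, and blue if it undershoots. The vote misses when the sample is nearly a monochromatic clique. A red clique can have $P$-mass $1/\sqrt2$, but this leaves only mass $1-1/\sqrt2$ for a blue one.

The trade-off between exact cliques of the two colours in graphs was studied by Huang et al. (2016). We need a version for approximate cliques that is uniform in $m$.

Let $U_\pm$ be the average of $f_\pm$ over all $m$-subsets of the sample. Note that $U_++U_-\le1$.

**Lemma 2.2.** *For every sample, $G_\pm\le U_\pm^{B/2}$.*

This follows from a known Brascamp–Lieb inequality for permutations (Carlen, Lieb and Loss, 2006; Barthe et al., 2011). We include the short semigroup proof in the appendix.

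Fix $\varepsilon\in(0,1)$ and define
$$
E_\pm:=\{G_\pm\ge\varepsilon\},\qquad \delta_B:=\frac{2\ln(1/\varepsilon)}B,\qquad \rho_B:=\delta_B^{B/2}.
$$
Since $\varepsilon^{2/B}\ge1-\delta_B$, two applications of Lemma 2.2 give
$$
U_\pm\ge1-\delta_B\quad\text{and}\quad G_\mp\le\rho_B\qquad\text{on }E_\pm.\tag{3}
$$
The number $\rho_B$ decays faster than any exponential in $B$.

The main step compares the probabilities of $E_+$ and $E_-$.

**Lemma 2.3.** *Fix $\varepsilon\in(0,1)$ and $a_+,a_->0$. Consider a sequence of experiments with $B\to\infty$, along which $m$ may vary. Suppose that $\mathbb P(E_+)\ge e^{-a_+B}$ and $\mathbb P(E_-)\ge e^{-a_-B}$. Then $m$ is bounded, and every value of $m$ that occurs infinitely often satisfies*
$$
e^{-a_+/m}+e^{-a_-/m}\le1 .
$$

For $a_\pm=\ln3$, this inequality fails for every $m\ge2$. Hence there is $B_0(\varepsilon)$ such that, in every experiment,
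$$
\min\{\mathbb P(E_+),\mathbb P(E_-)\}\le3^{-B}\qquad\text{whenever } B\ge B_0(\varepsilon),\ m\ge2.\tag{4}
$$

### 2.4 How often does the vote over all splits miss?

Let $\mathrm{Miss}(B,m)$ be the supremum of $\mathbb P(\theta\notin\mathcal C^\infty)$ over experiments with $\Delta=0$. Put
$$
\gamma_m:=-m\log_2(1-2^{-1/m}).
$$
This sequence is increasing, and $\gamma_2=3.543\ldots$

**Theorem 2.4.** *Let $\alpha=2^{1-B}$. As $B\to\infty$,*
$$
\mathrm{Miss}(B,m)=\alpha+\alpha^{\gamma_m+o(1)}\quad\text{for each fixed }m\ge2,
$$
*and*
$$
\sup_{m\ge2}\mathrm{Miss}(B,m)=\alpha+\alpha^{\gamma_2+o(1)}.
$$

*Proof.* Proposition 2.1(b) gives both lower bounds.

For the upper bounds take $\varepsilon=1/4$, so that $\{G\ge1/2\}\subseteq E_+\cup E_-$. If both events have probability at most $2^{-B}$, the miscoverage is at most $\alpha$. Otherwise we may assume by symmetry that $\mathbb P(E_+)>2^{-B}$.

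Fix $0<\gamma<\gamma_m$, so that $2^{-1/m}+2^{-\gamma/m}>1$. Lemma 2.3, with $a_+=\ln2$ and $a_-=\gamma\ln2$, shows that $\mathbb P(E_-)\le2^{-\gamma B}$ for all large $B$, uniformly over such experiments. If $\gamma<\gamma_2$, this is also uniform over $m\ge2$. By (3) and Markov's inequality,
$$
\mathbb P(G\ge\tfrac12)\le\mathbb P(G_+\ge\tfrac12-\rho_B)+\mathbb P(E_-)\le\frac{\alpha}{1-2\rho_B}+2^{-\gamma B}.
$$
The effect of $\rho_B$ is smaller than any exponential. Letting $\gamma$ increase to $\gamma_m$, or to $\gamma_2$, finishes the proof. ∎

**Remark 2.5 (Two points per bucket are needed).** For $m=1$, the bound in Proposition 2.1(b) is $\alpha+2^{-B}(2-2^{1/B})^B$, which is asymptotic to $5\alpha/4$.

### 2.5 Other voting rules and median bias

A *voting rule* decides whether to keep $s$ from the indicators $\mathbf 1\{s\in\mathcal C_k\}$ and, possibly, independent randomness. Let $\psi(g)$ be the probability that it discards $s$ when the runs independently miss $s$ with probability $g$. Its miscoverage is $\mathbb E\psi(G)$. Define
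$$
\kappa:=\sup_{0<g\le1}\frac{\psi(g)}g,\qquad \kappa_0:=\lim_{g\downarrow0}\frac{\psi(g)}g .
$$
Conditional independence of the runs gives the bound $\kappa\alpha$. The next theorem shows that only one tail can pay the factor $\kappa$. The other pays $\kappa_0$.

**Theorem 2.6.** *Fix a voting rule for which $\psi$ is nondecreasing and $\kappa_0$ exists and is finite. Its worst-case miscoverage, over experiments with median bias at most $\Delta$, is*
$$
\kappa\,q^B+\kappa_0\,(1-q)^B+o(q^B)\qquad\text{as }B\to\infty,
$$
*uniformly over $m\ge2$ and $0\le\Delta\le1/4$. For $\Delta=0$, this is $\big(\frac{\kappa+\kappa_0}2+o(1)\big)\alpha$.*

For $\mathcal C^M$ we have $\psi(g)=\mathbb P(\mathrm{Binom}(K,g)\ge K/2)$. If $K\ge3$, then $\kappa_0=0$. Also $\kappa<2$, because Markov's inequality is strict for every $g>0$ and $\psi(g)/g$ extends continuously to $[0,1]$. So for $\Delta=0$, $m\ge2$ and any fixed $K\ge3$, majority vote has miscoverage *below* $\alpha$ once $B$ is large.

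GR also propose two smaller sets with guarantee $2\alpha$.

- The exchangeable vote $\mathcal C^E$ intersects the majority votes of the first $k$ runs, over $k\le K$. It lies in $\mathcal C_1\cap\mathcal C_2$, so $\psi(g)\ge2g-g^2$. Their guarantee gives $\psi(g)\le2g$.
- The randomized vote $\mathcal C^R$ uses a threshold uniform on $[1/2,1]$. Here $\psi(g)=\mathbb E\min\{1,2\,\mathrm{Binom}(K,g)/K\}$.

For $K\ge2$, both have $\kappa=\kappa_0=2$.

*Table 1. Worst-case miscoverage divided by $\alpha$, for $\Delta=0$ and $m\ge2$.*

| Rule | Bound in GR | $\kappa$ | $\kappa_0$ | Exact limit as $B\to\infty$ |
|---|---|---|---|---|
| Union, $K\ge2$ | $1$ | $1$ | $0$ | $1/2$ |
| $\mathcal C^M$, $K=3$ | $3/2$ | $9/8$ | $0$ | $9/16$ |
| $\mathcal C^M$, $K=5$ | $5/3$ | $1.197\ldots$ | $0$ | $0.598\ldots$ |
| $\mathcal C^\infty$ | $2$ | $2$ | $0$ | $1$ |
| $\mathcal C^E$ or $\mathcal C^R$, $K\ge2$ | $2$ | $2$ | $2$ | $2$ |

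Three runs come within a factor $9/8$ of the lower bound in Proposition 2.1(a). The sets $\mathcal C^E$ and $\mathcal C^R$ share the black-box guarantee of $\mathcal C^M$, yet for HulC with $K\ge3$ their limiting worst-case error is more than twice as large.

**Remark 2.7 (Median bias restores the factor two).** If $B\Delta\to\lambda\in[0,\infty]$ in Theorem 2.6, the worst-case miscoverage of $\mathcal C^\infty$ divided by $\alpha$ tends to $1+\tanh(2\lambda)$.

**Remark 2.8 (Deterministic estimators).** When $r$ is a multiple of $1/m!$, the coin in (1) can be read from the relative order of the points in the bucket. Rounding $r$ upwards in the proof shows that Theorem 2.6 remains sharp for deterministic estimators if $m!/B\to\infty$. Our lower bound on the second-order term in Theorem 2.4 does use randomization.

## 3 Derandomizing the median of means

Now let $P$ be a law on $\mathbb R$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Run $k$ returns a median $\hat\mu_k$ of its $B$ bucket means. The "median of median of means" of GR, written $\hat\mu^{\rm MoMoM}_K$, is the $\lceil K/2\rceil$-th smallest of $\hat\mu_1,\dots,\hat\mu_K$.

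Put $Y=(X_1-\mu)/\sigma$ and $\beta(m):=\mathbb E[Y^2\min\{1,|Y|/\sqrt m\}]$, which tends to zero. We work along any sequence with
$$
B,m,t\to\infty,\qquad t/B\to0,\qquad B\beta(m)^2/t\to0.\tag{5}
$$
In this range, Minsker (2022, Theorem 2.1) proved that
$$
\mathbb P\big(|\hat\mu_1-\mu|\ge\sigma\sqrt{t/n}\big)\le2e^{-(1+o(1))t/\pi},
$$
so one run has sub-Gaussian constant $\sqrt\pi$. GR (Corollary 3.2) transfer this constant to MoMoM, simultaneously for all $K$.

The optimal constant $\sqrt2$ is attained by a different estimator of Lee and Valiant (2020). Minsker (2022, 2023) obtains it for medians over very many overlapping buckets, assuming more than two moments. These results do not say what a fixed number of splits achieves.

### 3.1 The exact constant

Define $c_L:=2+(\pi-2)/L$.

**Theorem 3.1.** *Fix $K\ge1$, and use independent uniformly random splits. Under (5),*
$$
\frac1t\ln\mathbb P\big(|\hat\mu_K^{\rm MoMoM}-\mu|\ge\sigma\sqrt{t/n}\big)\to-\frac1{c_{\lceil K/2\rceil}}.
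$$
*The same limit holds for the event that $|\hat\mu_{K'}^{\rm MoMoM}-\mu|\ge\sigma\sqrt{t/n}$ for some $K'\ge K$. For the average of $\hat\mu_1,\dots,\hat\mu_K$, the limit is $-1/c_K$.*

Thus three runs close half the gap between $\pi$ and $2$. The average of $K$ runs has the same constant as the median of $2K-1$ runs. The guarantee for MoMoM also survives stopping at any data-dependent time from run $K$ onwards.

**Remark 3.2.** The simultaneous bound gives the constant $\sqrt2$ under (5) when $K\to\infty$, however slowly, using $O(Kn)$ operations. Minsker (2023, Remark 1(c)) raises a related question for randomly sampled buckets.

### 3.2 Can better splits or a better merging rule help?

**Theorem 3.3.** *Fix $K$ and assume (5). Let the $K$ splits into $B$ equal buckets have any joint law that is independent of the data. Then*
$$
\liminf\frac1t\ln\mathbb P\big(|\hat\mu_K^{\rm MoMoM}-\mu|\ge\sigma\sqrt{t/n}\big)\ge-\frac1{c_{\lceil K/2\rceil}}.
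$$
*For any estimator that lies between $\min_k\hat\mu_k$ and $\max_k\hat\mu_k$, the corresponding lower limit is at least $-1/c_K$.*

Independent random splits followed by averaging are therefore optimal among these schemes. The lower bound holds for every $P$ with finite positive variance, including normal laws.

Both theorems follow from a moderate deviation principle for arbitrary splits. Let $I_{kb}$ be bucket $b$ of run $k$, and define
$$
V_k:=\sqrt{\frac nt}\,\frac{\hat\mu_k-\mu}\sigma,\qquad \Sigma_{kl}:=\frac1B\sum_{b,b'=1}^B\arcsin\frac{|I_{kb}\cap I_{lb'}|}m .
$$
Then $\Sigma_{kk}=\pi/2$. Since $x\le\arcsin x\le\pi x/2$ on $[0,1]$, all entries of $\Sigma$ lie in $[1,\pi/2]$.

**Proposition 3.4.** *Fix $K$, assume (5), and take deterministic splits with $\Sigma\to\Sigma^*$. Then $(V_1,\dots,V_K)$ satisfies the large deviation principle with speed $t$ and rate function*
$$
J(y)=\sup_{w\in\mathbb R^K}\big\{w^\top y-\tfrac12w^\top\Sigma^*w\big\}.
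$$

## 4 Summary

For median-unbiased HulC with at least two points per bucket, majority vote asymptotically loses nothing in coverage. Its exchangeable and randomized refinements lose the full factor two. For MoM in the range (5), a majority of three or more runs strictly improves the constant, by an amount that no data-independent design of the splits can exceed.

Our upper bounds are asymptotic. Proposition 2.1 holds for every $B$, but the exact worst case for HulC at a practical value such as $B=6$ remains open.

## References

- Barthe, F., Cordero-Erausquin, D., Ledoux, M. and Maurey, B. (2011). Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*
- Bobkov, S., Götze, F. and Houdré, C. (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli* 7.
- Carlen, E., Lieb, E. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13.
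- Chatterjee, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- Cherubin, G. (2019). Majority vote ensembles of conformal predictors. *Mach. Learn.* 108.
- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Feller, W. (1968). On the Berry–Esseen theorem. *Z. Wahrsch. Verw. Gebiete* 10.
- Gasparin, M. and Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
- Gavalakis, L. and Kontoyiannis, I. (2021). An information-theoretic proof of a finite de Finetti theorem. *Electron. Commun. Probab.* 26.
- Guo, F. R. and Shah, R. (2025). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. *J. R. Stat. Soc. B* 87.
- Huang, H., Linial, N., Naves, H., Peled, Y. and Sudakov, B. (2016). On the densities of cliques and independent sets in graphs. *Combinatorica* 36.
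- Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. B* 86.
- Lee, J. and Valiant, P. (2020). Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384.
- Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288.
- Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.
- Minsker, S. (2023). Efficient median of means estimator. arXiv:2305.18681.
- Paul, M. and Kuchibhotla, A. K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25.
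- Solari, A. and Djordjilović, V. (2022). Multi split conformal prediction. *Statist. Probab. Lett.* 184.

## A Proofs of the results

**Proof of Lemma 2.2.** Fix the sample and a sign, and write $f=f_\pm$. On ordered partitions $I=(I_1,\dots,I_B)$, consider the generator
$$
\mathcal LH(I)=\sum_\tau\big(H(\tau I)-H(I)\big),
$$
where $\tau$ ranges over transpositions of $\{1,\dots,n\}$. The chain is irreducible and preserves the uniform law.

For $\eta>0$, let $F_b^0(I)=f(X_{I_b})^2+\eta$ and $F_b^s=e^{s\mathcal L}F_b^0$. Each $F_b^s$ is positive and depends only on the set $I_b$. With $\Pi_s=\prod_b(F_b^s)^{1/2}$ and $I$ uniform,
$$
\frac d{ds}\mathbb E\Pi_s=\sum_\tau\mathbb E\Big[\Pi_s(I)\sum_b\frac12\Big(\frac{F_b^s(\tau I)}{F_b^s(I)}-1\Big)\Big].
$$
A transposition changes at most two buckets. By the arithmetic–geometric mean inequality, the inner sum is therefore at least $\Pi_s(\tau I)/\Pi_s(I)-1$. Since $\tau I$ is uniform, the derivative is nonnegative.

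Letting $s\to\infty$ and then $\eta\to0$ gives $G_\pm\le(\mathbb Ef(X_{I_1})^2)^{B/2}$, where the expectation is over $I$. This is at most $U_\pm^{B/2}$ because $f^2\le f$. ∎

**Proof of Lemma 2.3.** Write $D$ for relative entropy, $\nu^m$ for a product measure, and $\nu^mf$ for the integral of $f$.

*Step 1: reduction to product measures.* We use the conditioning argument from correlation rounding and entropic de Finetti theorems (Raghavendra and Tan, 2012; Gavalakis and Kontoyiannis, 2021).

Let $Q$ be the law of $X$ given $E_+$. It is exchangeable, and $D(Q\|P^n)\le a_+B$. For $0\le j<n$, let $\nu_j$ be the conditional law under $Q$ of $X_{j+1}$ given $X_1,\dots,X_j$. Put $d_j=\mathbb E_QD(\nu_j\|P)$.

The chain rule gives $\sum_jd_j\le a_+B$. Exchangeability gives $\nu_j=\mathbb E_Q[\nu_{j+1}\mid X_1,\dots,X_j]$, so $d_j$ is nondecreasing by convexity. With $\ell=\lfloor\sqrt B\rfloor$, it follows that
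$$
m\,d_{\ell m}\le a_B:=\frac{a_+B}{B-\ell}\longrightarrow a_+ .
$$
By telescoping, some $j\in\{0,m,\dots,(\ell-1)m\}$ satisfies $m(d_{j+m}-d_j)\le a_B/\ell$.

Let $R$ be the conditional law of $(X_{j+1},\dots,X_{j+m})$ given $X_1,\dots,X_j$. All its marginals equal $\nu_j$, so $D(R\|\nu_j^m)=D(R\|P^m)-mD(\nu_j\|P)$. Hence
$$
\mathbb E_QD(R\|\nu_j^m)=\sum_{i=0}^{m-1}(d_{j+i}-d_j)\le a_B/\ell .
$$
By exchangeability and (3), $\mathbb E_QR(1-f_+)=\mathbb E_Q(1-U_+)\le\delta_B$. The inequalities of Pinsker and Jensen now give
$$
\mathbb E_Q\,\nu_j^m(1-f_+)\le\delta_B+\sqrt{a_B/(2\ell)}=:\eta_B^2\longrightarrow0 .
$$
So the sum $mD(\nu_j\|P)+\eta_B^{-1}\nu_j^m(1-f_+)$ has mean at most $a_B+\eta_B$. Choose a realization $\nu_+$ of $\nu_j$ at which the sum is no larger than this. Repeating the argument with $E_-$, we obtain laws $\nu_\pm$ such that
$$
mD(\nu_\pm\|P)\le a_\pm+o(1),\qquad \nu_\pm^mf_\pm\to1.\tag{6}
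$$

*Step 2: $m$ is bounded.* Since $f_++f_-\le1$, (6) implies $\mathrm{TV}(\nu_+^m,\nu_-^m)\to1$. Let $A=\int\sqrt{d\nu_+d\nu_-}$. The affinity of the two product measures is $A^m$, and it is at most $\sqrt{1-\mathrm{TV}^2}$. Thus $A^m\to0$.

On the other hand, $\int(\sqrt{d\nu}-\sqrt{dP})^2\le D(\nu\|P)$ for every $\nu$. The triangle inequality for Hellinger distance gives
$$
1-A\le D(\nu_+\|P)+D(\nu_-\|P)\le\frac{a_++a_-+o(1)}m .
$$
If $m\to\infty$ along a subsequence, then $\liminf A^m\ge e^{-a_+-a_-}$ along it, a contradiction.

*Step 3: the inequality.* Pass to a subsequence on which $m$ is constant. Then $\int\min(d\nu_+,d\nu_-)\le A\to0$. So there are complementary sets $S_+,S_-$ with $\nu_\pm(S_\pm)\to1$. By data processing,
$$
D(\nu_\pm\|P)\ge\nu_\pm(S_\pm)\ln\frac1{P(S_\pm)}-h_2(\nu_\pm(S_\pm)),
$$
where $h_2$ is the binary entropy. With (6), this gives $P(S_\pm)\ge e^{-a_\pm/m}-o(1)$. These two probabilities sum to one, which proves the claim. ∎

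**Proof of Theorem 2.6.** Fix $\eta>0$ and $g\in(0,1]$. Choose $\varepsilon\in(0,g/2)$ such that $|\psi(x)-\kappa_0x|\le\eta x$ for $0\le x<2\varepsilon$. Since $\kappa\ge\kappa_0$,
$$
\psi(G)\le(\kappa_0+\eta)G+(\kappa-\kappa_0)\,G\,\mathbf 1\{G\ge2\varepsilon\}.
$$
For large $B$, (4) and symmetry let us assume $\mathbb P(E_-)\le3^{-B}$. Because $\{G\ge2\varepsilon\}\subseteq E_+\cup E_-$, (3) gives
$$
\mathbb E[G;\,G\ge2\varepsilon]\le\mathbb E[G;\,E_+]+\mathbb P(E_-)\le q^B+\rho_B+3^{-B}.
$$
As $q\ge1/2$, we conclude that
$$
\mathbb E\psi(G)\le\kappa q^B+\kappa_0(1-q)^B+(2\eta+o(1))q^B.
$$

For the lower bound, use (1) with $r=g^{1/B}$, which exceeds $3/4\ge q$ for large $B$. By (2) and monotonicity,
$$
\mathbb E[\psi(G);\,A_+]\ge q^B\psi(g)/g.
$$
Also $A_+\subseteq E_+$, so $\mathbb P(E_+)\ge2^{-B}$, and (4) forces $\mathbb P(E_-)\le3^{-B}$. In this experiment $\mathbb EG_-=(1-q)^B$, and $G_-\le\rho_B$ on $A_+$. Outside $E_-$ we have $\psi(G)\ge\psi(G_-)\ge(\kappa_0-\eta)_+G_-$. Therefore
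$$
\mathbb E[\psi(G);\,A_+^c]\ge(\kappa_0-\eta)_+\big((1-q)^B-\rho_B-3^{-B}\big).
$$
All error terms are uniform in $m\ge2$ and $\Delta\le1/4$. Add the last two bounds, then let $\eta\to0$ and $\psi(g)/g\to\kappa$. ∎

**Proof of Proposition 3.4.** Assume $\mu=0$ and $\sigma=1$. Write $\beta=\beta(m)$ and
$$
u=\sqrt{t/B},\qquad S_{kb}=m^{-1/2}\sum_{i\in I_{kb}}X_i .
$$
Then $uV_k$ is a median of $S_{k1},\dots,S_{kB}$. By (5), $u\to0$ and $\beta/u\to0$. Since $\mathbb E[X_1^2;|X_1|>1/2]\ge3/4$, we also have $\beta\ge3/(8\sqrt m)$.

Set $h=(u+\beta/u)^{1/5}$, $\varphi(x)=\tanh(x/h)$ and
$$
W_k=\sqrt{\frac\pi2}\,\frac1{Bu}\sum_b\varphi(S_{kb}).
$$
We prove the large deviation principle for $W$, and then transfer it to $V$. Fix $w\in\mathbb R^K$ and let
$$
F(X)=\sqrt{\pi/2}\sum_kw_k\sum_b\varphi(S_{kb}),
$$
so that $t\,w^\top W=uF(X)$. Below, $C$ denotes constants that do not vary along the sequence.

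*Step 1: replacing the data by Gaussians.* We apply Lindeberg's method (see Chatterjee, 2006) in multiplicative form. Let $Z$ be standard normal in $\mathbb R^n$.

Fix all coordinates except the $i$-th, whose value we call $x$, and put $H(x)=e^{u(F(x)-F(0))}$. This coordinate occurs in only $K$ terms of $F$. So eventually
$$
\tfrac12\le H\le2,\qquad |H''|\le\frac{Cu}{h^2m},\qquad|H'''|\le\frac{Cu}{h^3m^{3/2}}.
$$
The remainder after the quadratic Taylor polynomial of $H$ at zero is therefore at most
$$
Cuh^{-3}\,\frac{x^2}m\min\Big\{1,\frac{|x|}{\sqrt m}\Big\}.
$$
The first two moments of $X_i$ and $Z_i$ agree, and $m^{-1/2}\le C\beta$. Hence
$$
|\ln\mathbb EH(X_i)-\ln\mathbb EH(Z_i)|\le Cuh^{-3}\beta/m.
$$
This bounds a ratio uniformly in the other coordinates, so it survives multiplication by $e^{uF(0)}$ and integration over them. Replacing all $n$ coordinates in turn gives
$$
\big|\ln\mathbb Ee^{uF(X)}-\ln\mathbb Ee^{uF(Z)}\big|\le Ct\,(\beta/u)\,h^{-3}=o(t).\tag{7}
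$$

*Step 2: the Gaussian computation.* For each $k$, the vectors $m^{-1/2}\mathbf 1_{I_{kb}}$ are orthonormal. Thus $|\nabla F|\le C\sqrt B/h$ and $\|\nabla^2F\|_{\rm op}\le C/h^2$. Also $\mathbb EF(Z)=0$, because $\varphi$ is odd. Define
$$
\Gamma(z)=\int_0^1\mathbb E\big\langle\nabla F(z),\nabla F(sz+\sqrt{1-s^2}\,Z)\big\rangle\,ds .
$$
Then $|\Gamma|\le CB/h^2$, and $\Gamma$ has Lipschitz constant at most $C\sqrt B/h^3$. The Gaussian covariance identity (see Bobkov, Götze and Houdré, 2001) gives, with all functions evaluated at $Z$,
$$
\mathbb E\Gamma=\operatorname{Var}F,\qquad\mathbb E[Fe^{\lambda F}]=\lambda\,\mathbb E[\Gamma e^{\lambda F}].
$$

For $\lambda\ge0$, let $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda F}\ge0$, and let $Q_\lambda$ be the Gaussian law tilted by $e^{\lambda F}$. Then $\Lambda'(\lambda)=\lambda Q_\lambda\Gamma$, and
$$
D(Q_\lambda\|Q_0)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)\le C\lambda^2B/h^2.
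$$
Gaussian concentration and the variational formula for relative entropy yield
$$
|Q_\lambda\Gamma-Q_0\Gamma|\le\mathrm{Lip}(\Gamma)\sqrt{2D(Q_\lambda\|Q_0)}\le C\lambda B/h^4.
$$
Integrating $\Lambda'$ from $0$ to $u$ gives
$$
\Lambda(u)=\tfrac12u^2\operatorname{Var}F+O(tu/h^4)=\tfrac12u^2\operatorname{Var}F+o(t).
$$

Replacing $\varphi$ by the sign function changes $F(Z)$ by $O(\sqrt{Bh})$ in $L^2$, since the terms within each run are independent and centred. The signs of two standard normals with correlation $x$ have covariance $(2/\pi)\arcsin x$. Hence $B^{-1}\operatorname{Var}F\to w^\top\Sigma^*w$. Together with (7),
$$
t^{-1}\ln\mathbb Ee^{t\,w^\top W}\to\tfrac12w^\top\Sigma^*w .
$$
The limit is finite and differentiable on $\mathbb R^K$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $W$ satisfies the large deviation principle with good rate function $J$.

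*Step 3: from $W$ to $V$.* Call a sequence of events *negligible* if $t^{-1}\ln\mathbb P\to-\infty$. Let $\chi(x)=2\cdot\mathbf 1\{x>0\}-1$. For fixed $k$ and $y$, put
$$
\xi_b=\chi(S_{kb}-uy)-\varphi(S_{kb}).
$$
These variables are independent and bounded by $2$ in absolute value.

Feller (1968) proved that $\sup_x|\mathbb P(S_{kb}\le x)-\Phi(x)|\le6\beta$, where $\Phi$ is the standard normal distribution function. As functions of $S_{kb}$, both $\xi_b$ and $\xi_b^2$ have uniformly bounded total variation. Integration by parts therefore gives
$$
\mathbb E\xi_b=1-2\Phi(uy)+O(\beta)=-\sqrt{2/\pi}\,uy+o(u),\qquad \mathbb E\xi_b^2=O(h+u+\beta).
$$
By Bernstein's inequality, for each $\eta>0$,
$$
\mathbb P\Big(\Big|\sum_b(\xi_b-\mathbb E\xi_b)\Big|>\eta Bu\Big)\le2\exp\Big(-\frac{\eta^2t}{2\mathbb E\xi_1^2+3\eta u}\Big).
$$
The denominator tends to zero. So, outside a negligible event,
$$
T(y):=\sqrt{\frac\pi2}\frac1{Bu}\sum_b\chi(S_{kb}-uy)\quad\text{satisfies}\quad|T(y)-(W_k-y)|<\eta.
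$$
If $T(y)>0$ then $V_k>y$, and if $T(y)<0$ then $V_k\le y$.

Fix $M>0$ and apply this at the finitely many $y\in\eta\mathbb Z$ with $|y|\le M+2\eta$. Outside a negligible event, $|W_k|\le M$ implies $|V_k-W_k|\le2\eta$. By Step 2,
$$
\limsup t^{-1}\ln\mathbb P(|W_k|>M)\le-M^2/\pi.
$$
Letting $M\to\infty$ shows that $\{|V_k-W_k|>2\eta\}$ is negligible. Thus $V$ and $W$ are exponentially equivalent, and they satisfy the same large deviation principle (Dembo and Zeitouni, 1998, Theorem 4.2.13). ∎

**Proof of Theorem 3.3.** Fix $L\le K$, and first take deterministic splits with $\Sigma\to\Sigma^*$. Let $w$ minimize $w^\top\Sigma^*w$ over probability vectors supported on $\{1,\dots,L\}$, and call the minimum $v$. The bounds on the entries of $\Sigma^*$ give
$$
v\ge1+\Big(\frac\pi2-1\Big)\sum_kw_k^2\ge\frac{c_L}2 .
$$
By first-order optimality, $y=\Sigma^*w/v$ has $y_k\ge1$ for all $k\le L$. Moreover, $J(\pm y)=1/(2v)\le1/c_L$. Apply Proposition 3.4 to the open orthant containing $-(1+\eta)y$, and let $\eta\to0$. This gives
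$$
\liminf t^{-1}\ln\mathbb P(V_1<-1,\dots,V_L<-1)\ge-1/c_L.\tag{8}
$$

Every sequence of matrices $\Sigma$ has a convergent subsequence, so (8) holds uniformly over deterministic splits. By conditioning, it holds for any splits independent of the data.

For $L=\lceil K/2\rceil$, the event in (8) forces MoMoM below $\mu-\sigma\sqrt{t/n}$. For $L=K$, it does the same to every estimator lying between the runs. ∎

**Proof of Theorem 3.1.** Theorem 3.3 supplies the lower bounds. For the upper bounds, we first locate $\Sigma$.

For $k\ne l$, the inequality $\arcsin x\le x+x^2$ on $[0,1]$ gives
$$
0\le\Sigma_{kl}-1\le N_{kl}:=\frac1{Bm^2}\sum_{b,b'}|I_{kb}\cap I_{lb'}|^2 .
$$
Each intersection size is hypergeometric, with mean $m/B$ and variance at most $m/B$. So $\mathbb EN_{kl}\le1/m+1/B$.

A transposition in run $l$ changes $N_{kl}$ by at most $8/n$. Azuma's inequality for random permutations (Maurey, 1979) gives
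$$
\mathbb P(N_{kl}>\mathbb EN_{kl}+m^{-1/4})\le e^{-B\sqrt m/128},
$$
which is negligible. Outside these events, $\Sigma$ converges uniformly to $\Sigma^*=\mathbf 1\mathbf 1^\top+(\pi/2-1)\mathrm{Id}$.

For this matrix and $L\le K$, we have $J(y)\ge1/c_L$ whenever $|L^{-1}\sum_{k\le L}y_k|\ge1$. To see this, take $w_k=\pm2/(Lc_L)$ for $k\le L$, with the sign of the sum, and $w_k=0$ otherwise. Proposition 3.4 applies to every sequence of splits outside the negligible events. Hence
$$
\limsup\frac1t\ln\mathbb P\Big(\Big|\frac1L\sum_{k\le L}V_k\Big|\ge1\Big)\le-\frac1{c_L}.\tag{9}
$$
Taking $L=K$ proves the claim about the average.

Now let $L=\lceil K/2\rceil$ and $p=\mathbb P(V_1\ge1\mid X)$. If the median of $V_1,\dots,V_{K'}$ is at least $1$, then at least $\lceil K'/2\rceil$ of them are. Given $X$, the probability that this happens for some $K'\ge K$ is at most
$$
\min\Big\{1,\sum_{K'\ge K}2^{K'}p^{\lceil K'/2\rceil}\Big\}\le\min\Big\{1,\,2\sum_{j\ge L}(4p)^j\Big\}\le(16p)^L .
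$$
The last inequality follows by treating $p\le1/8$ and $p>1/8$ separately. Finally, $\mathbb Ep^L=\mathbb P(V_1\ge1,\dots,V_L\ge1)$, which is bounded by (9). The lower tail is handled in the same way. ∎
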